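\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\II}{\mathbb{I}}

\title{Multiple-policy Evaluation via Collision Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple-policy evaluation asks for the values of $K$ given policies in an unknown episodic MDP, each within $\epsilon$, with confidence $1-\delta$. The main theorem of \citet{chen2025} bounds the number of trajectories by $\tilde O\big(\frac{H^4}{\epsilon^2}\sum_{h=1}^H\max_{k}\sum_{s,a}\frac{d^{\pi^k}_h(s,a)^2}{\mu_h^*(s,a)}\big)$, where $H$ is the horizon, $d^{\pi^k}_h$ are the visitation distributions and $\mu^*_h$ is their best mixture. We give a short, elementary proof of this guarantee under the same assumptions, with $H^3$ in place of $H^4$. We keep the first phase of their algorithm and compute the importance ratios of the second phase in closed form. The proof rests on one observation: the variance of the resulting estimate is at most $H^2$ times the probability that two independent trajectories pick the same stored sample. Two separate examples show that the original second phase has to be changed for the theorem to hold, and that the exponent $3$ cannot be lowered.
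\end{abstract}

\section{Introduction}

Estimating the expected total reward of a policy is a basic task in reinforcement learning. One can do it online, by running the policy and averaging its returns. One can also do it offline, from data gathered by other policies, and the error then depends on how well those data cover the states and actions that the target policy visits.

With $K$ target policies, separate online evaluation multiplies the cost by $K$ even when the policies behave almost identically. \citet{dann2023} showed that samples can be shared among similar policies. \citet{chen2025} approached the problem by designing one dataset that covers all the targets. Their algorithm, CAESAR, has two phases:
\begin{enumerate}
\item Estimate each visitation distribution up to a constant factor, and solve a convex program for a good mixture of the target policies.
\item Collect data from that mixture, estimate the importance ratios, and reweight the observed rewards.
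\end{enumerate}
The difficult part of their analysis is the second phase. The ratios are learned one step at a time by projected stochastic gradient descent, in a subroutine called IDES. The proof bounds the conditioning of each loss and the variance of its gradients, invokes a convergence theorem, and propagates the errors through the horizon. A further concentration argument then handles the reweighted rewards.

We avoid these steps by never proving that the ratios are accurate. If the sample version of the loss is minimized exactly, the reweighted reward is the expected return of a random walk through the stored transitions. Two such walks behave like independent trajectories of the true MDP until they use the same stored transition. The chance of this collision is bounded directly by the quantity that the first phase minimizes.

The contributions are as follows.
\begin{itemize}
\item We prove the guarantee of \citet[Theorem 4.9]{chen2025}, including its version in terms of the coarse estimators, with one fewer factor of $H$ and an explicit lower-order term (Theorem~\ref{thm:main}). Appendix~\ref{app:main} is the entire proof. Its only external tools are the Chernoff and Hoeffding bounds for binomial variables.
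\item We bound the variance of the tabular plug-in estimator for arbitrary sample counts, with no coverage assumption and no minimum sample size (Lemma~\ref{lem:collision}).
\item Our theorem concerns a modified second phase, and we show that some modification is necessary: CAESAR as published does not attain its stated bound (Proposition~\ref{prop:ides}). We also show that $H^3$ is the right power of the horizon for this bound (Proposition~\ref{prop:lower}). Neither fact is used in the main proof.
\end{itemize}

\section{Related Work}

The closest work is \citet{chen2025}. From it we take the two-phase plan, coarse estimation, the convex program, and the step-wise quadratic loss, which in turn builds on DualDICE \citep{nachum2019}. The problem itself was studied earlier by \citet{dann2023}, whose bound uses a different measure of overlap. \citet{russo2025} treat discounted MDPs with several rewards, and \citet{dragazis2026} carry the two-phase plan to linear contextual bandits. We know of no other proof of the bound considered here.

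Our estimator is not new. It is the model-based plug-in estimator, analyzed as tabular marginalized importance sampling by \citet{yin2020} following \citet{xie2019}. Its unbiasedness in acyclic models is studied by \citet{grunewalder2011}. Theorem 3.1 of \citet{yin2020} has a sharper, variance-dependent leading term than our Lemma~\ref{lem:collision}. However, it needs more episodes than the reciprocal of the smallest sampling probability, and its remainder involves the largest importance ratios. Its proof passes through a fictitious estimator and a recursive decomposition of the variance. The collision argument needs none of these.

Several ingredients come from elsewhere. Computing a second moment by asking when two index sets overlap goes back to the work of \citet{hoeffding1948} on U-statistics, and \citet{cerou2011} use pairs of coalescing paths in this way for particle systems. Lemma~\ref{lem:collision} applies that idea to an empirical MDP. Building artificial trajectories from stored transitions appears in \citet{fonteneau2013} and \citet{dann2023}. Adding a small on-policy component to the sampling distribution is the defensive mixture of \citet{hesterberg1995}. The comparison mixture in our Lemma~\ref{lem:design} borrows from the proof of Corollary 4.10 in \citet{chen2025}. Using a separate batch for each step, and boosting confidence by a median, are standard.

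\section{Preliminaries}

\paragraph{Notations}
We write $[N]=\{1,\dots,N\}$, $\Delta_K$ for the probability simplex on $[K]$, $\II$ for an indicator and $\VV$ for variance. Logarithms are natural. We set $0/0=0$ and $c/0=\infty$ for $c>0$. As in \citet{chen2025}, $\tilde O$ suppresses logarithmic factors and terms of lower order in $1/\epsilon$.

\paragraph{Reinforcement learning framework}
The environment is an episodic MDP with $S$ states, $A$ actions, horizon $H$, initial distribution $\nu$, transitions $P_h$ and deterministic rewards $r_h(s,a)\in[0,1]$. We abbreviate a state-action pair as $x=(s,a)$. A policy $\pi$ chooses action $a$ in state $s$ at step $h$ with probability $\pi_h(a|s)$. Let $d_h^\pi(x)$ be the probability that it visits $x$ at step $h$. Its value is $V^\pi=\sum_{h=1}^H\sum_x d^\pi_h(x)r_h(x)$. For uniform notation, we add a step $0$ with a single pair $x_0$, where $d_0^\pi(x_0)=1$, $r_0(x_0)=0$ and $P_0(\cdot|x_0)=\nu$. Step $H$ leads to a fixed terminal state.

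\paragraph{Multiple-policy evaluation problem setup}
The learner receives policies $\pi^1,\dots,\pi^K$, an accuracy $\epsilon\in(0,H]$ and a confidence parameter $\delta\in(0,1)$. It knows $\nu$, $P$ and $r$ only through the trajectories it samples. Write $d_h^k$ and $V^k$ for the visitation distribution and value of $\pi^k$. With probability at least $1-\delta$, the outputs must satisfy $|\hat V^k-V^k|\le\epsilon$ for all $k\in[K]$.

\section{Main Results and Algorithm}\label{sec:main}

We build Algorithm~\ref{alg:main} in three steps, with one lemma for each, and then state the theorem. Throughout, let
\[
m=\left\lceil \frac{24H^2SA}{\epsilon}\right\rceil,\qquad
L=\left\lceil\log\frac{4KHSA}{\delta}\right\rceil .
\]

\subsection{Coarse estimation of visitation distributions}\label{sec:coarse}

Run each target policy for $16mL$ episodes. Let $\hat d^k_h(x)$ be the fraction of the episodes of $\pi^k$ that visit $x$ at step $h$, replaced by $0$ if this fraction is below $1/m$.

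\begin{lemma}\label{lem:coarse}
With probability at least $1-\delta/2$, for every $k\in[K]$, $h\in[H]$ and $x$,
\begin{equation}\label{eq:coarse}
\tfrac12 d_h^k(x)\le \hat d_h^k(x)\le 2d_h^k(x)
\qquad\text{or}\qquad
\Big(\hat d_h^k(x)=0\ \text{ and }\ d_h^k(x)\le \tfrac2m\Big).
\end{equation}
\end{lemma}

\subsection{Approximately optimal sampling distribution}

The cost of covering all the targets at step $h$, and its computable counterpart, are
\begin{equation}\label{eq:design}
C_h=\min_{\alpha\in\Delta_K}\max_{k\in[K]}\sum_x\frac{d_h^k(x)^2}{\sum_j\alpha_jd_h^j(x)},
\qquad
\hat C_h=\min_{\alpha\in\Delta_K}\max_{k\in[K]}\sum_x\frac{\hat d_h^k(x)^2}{\sum_j\alpha_j\hat d_h^j(x)}.
\end{equation}
These are the two convex programs of \citet{chen2025}. Uniform weights show that both values are at most $K$, and the minima are attained by lower semicontinuity. Let $\alpha^*_h$ and $\hat\alpha_h$ be minimizers, and put $\mu_h^*=\sum_j\alpha^*_{h,j}d_h^j$ and $\hat\mu_h^*=\sum_j\hat\alpha_{h,j}\hat d_h^j$.

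\begin{lemma}\label{lem:design}
If \eqref{eq:coarse} holds, then $\frac14\le \hat C_h\le 16C_h+2K(SA)^2/m$ for every $h\in[H]$.
\end{lemma}

One \emph{round} of data collection consists of independent batches $0,1,\dots,H$, where batch $h$ contains $n_h$ independent trajectories:
\begin{equation}\label{eq:sizes}
n_0=\left\lceil\frac{128H^2}{\epsilon^2}\right\rceil,\qquad
n_h=b_h+Km,\qquad
b_h=\left\lceil\frac{2048H^3\hat C_h}{\epsilon^2}\right\rceil\qquad(h\in[H]).
\end{equation}
For $h\ge1$, each trajectory of batch $h$ follows $\pi^j$ with probability $(b_h\hat\alpha_{h,j}+m)/n_h$. Thus the batch is the designed mixture together with, on average, $m$ extra runs of each target. Batch $0$ may follow any policy.

From trajectory $i$ of batch $h$ we keep only the pair $X_h^i$ at step $h$, its reward, and the next state $Z_h^i$. We call this \emph{record} $(h,i)$. Different records come from different trajectories. Hence, given all the pairs $X_h^i$, the next states $Z_h^i\sim P_h(\cdot|X_h^i)$ are independent.

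\subsection{Estimation of importance-weighting ratios}

Let $N_h(x)$ be the number of records in batch $h$ with $X_h^i=x$, and let $\hat P_h(\cdot|x)$ be the empirical distribution of their next states (zero if there are none). For a policy $\pi$, set $u_0(x_0)=1$ and
\begin{equation}\label{eq:estimator}
u_h(s,a)=\II\{N_h(s,a)>0\}\,\pi_h(a|s)\sum_{x}u_{h-1}(x)\hat P_{h-1}(s|x),
\qquad
Y^\pi=\sum_{h=1}^H\sum_xu_h(x)r_h(x).
\end{equation}
Only observed rewards enter $Y^\pi$.

Although the proof does not need it, \eqref{eq:estimator} is an importance-weighting estimator. With $w_h=n_hu_h/N_h$, we have $Y^\pi=\sum_h\frac1{n_h}\sum_iw_h(X_h^i)r_h(X_h^i)$. Among functions supported on the sampled pairs, $w_h$ minimizes
\[
w\ \mapsto\ \frac1{2n_h}\sum_i w(X_h^i)^2-\frac1{n_{h-1}}\sum_i w_{h-1}(X_{h-1}^i)\sum_a\pi_h(a|Z_{h-1}^i)\,w(Z_{h-1}^i,a),
\]
because the first-order condition is the recursion for $u_h$. This is the sample version of the IDES loss, without its rescaling of the coordinates by $\hat\mu_h^*$.

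The next lemma is the core of the argument.

\begin{lemma}[Collision bound]\label{lem:collision}
Fix arbitrary pairs $X_h^i$, with $n_0\ge1$, and let the next states $Z_h^i\sim P_h(\cdot|X_h^i)$ be independent. Then, for every policy $\pi$,
\[
\big|\EE Y^\pi-V^\pi\big|\le H\sum_{h=1}^H\ \sum_{x:N_h(x)=0}d_h^\pi(x),
\qquad
\VV[Y^\pi]\le H^2\sum_{h=0}^H\ \sum_{x:N_h(x)>0}\frac{d_h^\pi(x)^2}{N_h(x)}.
\]
\end{lemma}

\subsection{Main results}

\begin{algorithm}[ht]
\caption{CAESAR with closed-form importance ratios}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} policies $\pi^1,\dots,\pi^K$ and parameters $\epsilon,\delta$.
\STATE Compute $\hat d_h^k$ as in Section~\ref{sec:coarse}, and obtain $\hat\alpha_h$ and $\hat C_h$ from \eqref{eq:design}.
\STATE Collect $8L$ independent rounds with the batch sizes \eqref{eq:sizes}.
\STATE In each round, compute $Y^{\pi^k}$ for every $k$ by \eqref{eq:estimator}.
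\STATE {\bfseries Output:} for each $k$, the median $\hat V^k$ of the $8L$ values of $Y^{\pi^k}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns estimates with $|\hat V^k-V^k|\le\epsilon$ for all $k\in[K]$, and the total number of trajectories it samples is
\begin{equation}\label{eq:main}
O\left(\frac{H^3L}{\epsilon^2}\sum_{h=1}^H\max_{k\in[K]}\sum_{s,a}\frac{d_h^k(s,a)^2}{\mu_h^*(s,a)}+\frac{KH^3SAL}{\epsilon}\right).
\end{equation}
On the same event, \eqref{eq:main} also holds with the known quantities $\hat d_h^k$ and $\hat\mu_h^*$ in place of $d_h^k$ and $\mu_h^*$. The implied constants are absolute.
\end{theorem}

In particular, the sample complexity is $\tilde O(H^3\epsilon^{-2}\sum_hC_h)$. This implies the bound $\tilde O(H^4\epsilon^{-2}\sum_hC_h)$ of \citet[Theorem 4.9]{chen2025}.

\section{Discussions}\label{sec:discussion}

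We now compare the theorem with the original statement and then examine the power of $H$. The two propositions below are proved in Appendix~\ref{app:examples}.

\subsection{Comparison with the existing result}

Theorem~\ref{thm:main} has the same model, policy class, benchmark $\mu^*$ and success criterion as the original theorem. That theorem leaves its lower-order term unstated, and its first phase already uses on the order of $KSA/\epsilon$ trajectories. Our lower-order term has the same dependence on $K$, $S$, $A$ and $\epsilon$, with an additional factor $H^3$.

The second phase differs in two main respects: the loss is minimized exactly, and a lower-order number of on-policy runs is added. One might prefer a proof for CAESAR exactly as published, but that statement is false.

\begin{proposition}\label{prop:ides}
For every integer $M\ge1$ and $0<\epsilon\le1/10$, there is an instance with $H=2$, $K=A=3$ and $S=M+3$, and hence $C_1,C_2\le3$, with the following property. Suppose that the coarse estimation step of the published CAESAR succeeds, and that IDES then draws at most $n$ trajectories in total, with any step sizes. Then the estimate of $V^3$ is within $\epsilon$ with probability at most $40n\epsilon^2/M$.
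\end{proposition}

The published procedure therefore needs $\Omega(S/\epsilon^2)$ trajectories on an instance where the stated bound is $\tilde O(1/\epsilon^2)$. Allowing it $O(S^c/\epsilon)$ further iterations, for a constant $c\ge1$, does not help: take $M=\lceil\epsilon^{-1/c}\rceil$. The gap lies in the proof of Lemma 4.7 of \citet{chen2025}. It applies the smoothness inequality $\|\nabla\ell\|^2\le2\xi(\ell-\min\ell)$ in the $\ell_1$ norm, whereas the loss is $\xi$-smooth in the Euclidean norm. Theorem~\ref{thm:main} shows that the sample complexity they announced is nevertheless achievable.

\subsection{Dependence on the horizon}

\citet{chen2025} conjecture that $H^4$ can be reduced to $H^2$. When $\mu_h^*$ is optimized separately at each step, as in their program and in \eqref{eq:design}, no algorithm achieves this.

\begin{proposition}\label{prop:lower}
For every even $H$ and $0<\epsilon\le H/24$, there are target policies and a family of MDPs with $S=3$, $K,A=O(H^2)$ and $\sum_hC_h\le15H$ such that the following holds. If an algorithm samples at most $n$ trajectories and succeeds with probability at least $3/4$ on each MDP in the family, then $n\ge H^4/(1152\epsilon^2)$.
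\end{proposition}

On this family, $n=\Omega(H^3\epsilon^{-2}\sum_hC_h)$. Taking $\epsilon$ to be a sufficiently large fixed power of $1/H$ shows that logarithms and an additive term $\mathrm{poly}(K,H,S,A)/\epsilon$ cannot compensate for a smaller exponent.

\section{Conclusion and Future Work}

The sampling objective of \citet{chen2025} bounds the probability that two trajectories use the same stored transition. This reading gives their sample complexity from a single second-moment calculation, and it yields the optimal power of the horizon for that bound. We have not tried to optimize the term of order $1/\epsilon$. It would also be interesting to replace the factor $H^2$ in Lemma~\ref{lem:collision} by reward-dependent variances and to design the sampling distribution accordingly.

\appendix

\section{Proofs of the lemmas and theorem in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:coarse}}

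For a binomial variable $B$, the Chernoff bounds state that $\PP(B\ge2t)\le e^{-t/3}$ for all $t\ge\EE B$, and that $\PP(B\le\frac12\EE B)\le e^{-\EE B/8}$. Fix $k,h,x$, write $d=d_h^k(x)$, and let $f=B/(16mL)$ be the observed frequency, so that $\EE B=16mLd$.

If $d\le1/(2m)$, take $t=8L$. Except with probability $e^{-L}$, we get $f<1/m$, and the second alternative of \eqref{eq:coarse} holds.

If $d>1/(2m)$, then $\EE B>8L$. Except with probability $2e^{-L}$, we get $d/2\le f\le2d$. The first alternative then holds if $f\ge1/m$, and the second holds if $f<1/m$.

The total failure probability is at most $2KHSAe^{-L}\le\delta/2$. \qed

\subsection{Proof of Lemma~\ref{lem:design}}

Drop the index $h$. Each $\hat d^k$ has total mass at most $1$ and at least $1-SA/m\ge\frac12$. By Cauchy--Schwarz, $\hat C\ge(\sum_x\hat d^1(x))^2/\sum_x\hat\mu^*(x)\ge\frac14$.

For the upper bound, choose for each $x$ one index $j$ maximizing $\hat d^j(x)$, and let $J$ be the set of chosen indices. Then $|J|\le\min\{K,SA\}$. Test the second program in \eqref{eq:design} on the average of $\alpha^*$ and the uniform distribution on $J$, and call the resulting denominator $\mu(x)$. By \eqref{eq:coarse}, we have $d^j/2-1/m\le\hat d^j\le2d^j$ for all $j$. So for every $k$,
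\[
\mu(x)\ge\frac{\hat d^k(x)}{2|J|}+\frac12\max\left\{0,\ \frac{\mu^*(x)}2-\frac1m\right\}.
\]
If $\hat d^k(x)\ge|J|/m$, then $\mu(x)\ge\mu^*(x)/4$, so $\hat d^k(x)^2/\mu(x)\le16d^k(x)^2/\mu^*(x)$. Otherwise,
\[
\hat d^k(x)^2/\mu(x)\le2|J|\hat d^k(x)\le2|J|^2/m\le2KSA/m.
\]
Sum over the $SA$ pairs and maximize over $k$. \qed

\subsection{Proof of Lemma~\ref{lem:collision}}

Consider the following walk through the records, started at $x_0$. When it is at the pair $x_h$ at step $h$, it stops if $N_h(x_h)=0$. Otherwise it \emph{uses} a record $(h,i_h)$, chosen uniformly among the $N_h(x_h)$ records at that pair, and collects $r_h(x_h)$. If $h<H$, it then moves to $s_{h+1}=Z_h^{i_h}$ and draws $a_{h+1}\sim\pi_{h+1}(\cdot|s_{h+1})$.

A path $\gamma=(x_0,i_0,x_1,i_1,\dots)$ determines its return $R(\gamma)\in[0,H]$. Given the data, its probability is
\[
\hat q(\gamma)=\prod_{(h,i_h)\text{ used by }\gamma}\frac{\II\{Z_h^{i_h}=s_{h+1}\}\;\pi_{h+1}(a_{h+1}|s_{h+1})}{N_h(x_h)},
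\]
where the numerator is read as $1$ for $h=H$. By \eqref{eq:estimator}, $u_h(x)$ is the probability that the walk uses a record at the pair $x$ at step $h$. Hence $Y^\pi=\sum_\gamma\hat q(\gamma)R(\gamma)$.

\paragraph{One walk}
A path uses distinct records, so its indicators are independent. Thus $q(\gamma):=\EE\hat q(\gamma)$ is the same product with each indicator replaced by $P_h(s_{h+1}|x_h)$. In other words, $q$ is the law of a true trajectory of $\pi$, tagged with uniformly chosen record indices and stopped at its first pair with no record. Stopping loses at most $H$ reward, and it has probability at most $\sum_h\sum_{x:N_h(x)=0}d^\pi_h(x)$. This proves the bound on the bias.

\paragraph{Two walks}
Let $\mathcal C$ be the set of pairs $(\gamma,\gamma')$ that use a common record, and let $p(\gamma,\gamma')=\EE[\hat q(\gamma)\hat q(\gamma')]$. Outside $\mathcal C$, independence of the records gives $p(\gamma,\gamma')=q(\gamma)q(\gamma')$. Since $p$ and $q\otimes q$ are both probability distributions, they must also give the same mass to $\mathcal C$. Therefore
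\[
\VV[Y^\pi]=\sum_{(\gamma,\gamma')\in\mathcal C}\big(p(\gamma,\gamma')-q(\gamma)q(\gamma')\big)R(\gamma)R(\gamma')
\le H^2p(\mathcal C)=H^2(q\otimes q)(\mathcal C).
\]
Under $q$, each of the $N_h(x)$ records of batch $h$ at the pair $x$ is used with probability at most $d_h^\pi(x)/N_h(x)$. A union bound over the records gives
\[
(q\otimes q)(\mathcal C)\le\sum_{h=0}^H\ \sum_{x:N_h(x)>0}N_h(x)\left(\frac{d_h^\pi(x)}{N_h(x)}\right)^2,
\]
which proves the bound on the variance. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on an outcome of the first phase that satisfies \eqref{eq:coarse}.

\paragraph{Accuracy}
Fix $k$ and one round. For $h\in[H]$, the count $N_h(x)$ is binomial with mean
\[
\lambda_h(x)=\sum_j(b_h\hat\alpha_{h,j}+m)\,d_h^j(x)\ \ge\ \max\Big\{m\,d_h^k(x),\ \tfrac12b_h\hat\mu_h^*(x)\Big\}.
\]
For $N\sim\mathrm{Bin}(n,\theta)$ with $\theta>0$, we have $\EE\frac1{N+1}=\frac{1-(1-\theta)^{n+1}}{(n+1)\theta}\le\frac1{n\theta}$. Also, $\II\{N=0\}\le\frac1{N+1}$ and $\frac{\II\{N>0\}}N\le\frac2{N+1}$. So whenever $d_h^k(x)>0$,
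\begin{align*}
d_h^k(x)\,\PP(N_h(x)=0)&\le\frac{d_h^k(x)}{\lambda_h(x)}\le\frac1m,\\
d_h^k(x)^2\,\EE\frac{\II\{N_h(x)>0\}}{N_h(x)}&\le\frac{2d_h^k(x)^2}{\lambda_h(x)}\le\frac{16\,\hat d_h^k(x)^2}{b_h\hat\mu_h^*(x)}+\frac4{m^2}.
\end{align*}
The last two terms cover the two alternatives in \eqref{eq:coarse}, respectively.

Given the pairs $X_h^i$, the expected absolute error is at most the absolute bias plus the standard deviation, and Lemma~\ref{lem:collision} bounds both. Averaging over the pairs, with Jensen's inequality for the square root, gives
\begin{align*}
\EE\big|Y^{\pi^k}-V^k\big|
&\le\frac{H^2SA}m+H\left(\frac{4HSA}{m^2}+\frac1{n_0}+\sum_{h=1}^H\frac{16\hat C_h}{b_h}\right)^{1/2}\\
&\le\frac{3H^2SA}m+H\left(\frac{\epsilon^2}{128H^2}+\frac{\epsilon^2}{128H^2}\right)^{1/2}\le\frac\epsilon4 .
\end{align*}
By Markov's inequality, a round errs by more than $\epsilon$ with probability at most $1/4$. The median errs by more than $\epsilon$ only if at least half of the $8L$ independent rounds do. By Hoeffding's inequality, this has probability at most $e^{-2\cdot8L/16}=e^{-L}\le\delta/(2K)$. A union bound over $k$, together with Lemma~\ref{lem:coarse}, gives total failure probability at most $\delta$.

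\paragraph{Number of trajectories}
Since $\hat C_h\ge\frac14$ and $\epsilon\le H$, the number sampled is
\[
16KmL+8L\Big(n_0+\sum_{h=1}^H(b_h+Km)\Big)
=O\left(\frac{H^3L}{\epsilon^2}\sum_{h=1}^H\hat C_h+\frac{KH^3SAL}\epsilon\right).
\]
This is the bound in terms of the coarse estimators. By Lemma~\ref{lem:design} and the choice of $m$,
\[
\frac{H^3}{\epsilon^2}\sum_{h=1}^H\hat C_h\le\frac{16H^3}{\epsilon^2}\sum_{h=1}^HC_h+\frac{KH^2SA}{12\epsilon},
\]
which gives \eqref{eq:main}. \qed

\section{Proofs of the propositions in Section~\ref{sec:discussion}}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:ides}}

There is one initial state. Actions $1$ and $2$ lead to two distinct states with no reward. Action $3$ leads to one of $M$ further states, chosen uniformly, each of which pays $1$ at step $2$. There is no reward at step $1$. At that step, $\pi^1$ plays $1$, $\pi^2$ plays $2$, and $\pi^3$ plays $1,2,3$ with probabilities $\frac12-\epsilon,\frac12-\epsilon,2\epsilon$. All policies play $1$ at step $2$. Thus $V^3=2\epsilon$.

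The published coarse step uses empirical frequencies. When it succeeds, $|\hat d-d|\le\max\{\epsilon',d/4\}$ with $\epsilon'=\epsilon/(14SA)$, and it discards estimates below $5\epsilon'$. Here every positive $d$ is at least $2\epsilon/M$. Hence all relative errors are at most $1/4$, and no positive entry is discarded.

We first show that the designed mixture rarely runs $\pi^3$. At either step, let $v_1,v_2,v_3$ be the masses that $\hat d^3$ gives to the three branches. They sum to $1$, with $v_1,v_2\le5/8$ and $0<v_3\le5\epsilon/2\le1/4$. For weights $\alpha$, the larger of the objectives of $\pi^1$ and $\pi^2$ is
\[
G=\max_{i=1,2}\frac1{\alpha_i+\alpha_3v_i}\ge\frac2{1-\alpha_3v_3}.
\]
The objective of $\pi^3$ is at most $(v_1^2+v_2^2)G+v_3/\alpha_3\le\frac58G+v_3/\alpha_3$. The weights $\alpha_3=2v_3$ and $\alpha_i=\frac12-v_3^2-2v_3v_i$, for $i=1,2$, are feasible. They give $G=2/(1-2v_3^2)$, and the third objective is then at most $\frac58G+\frac12\le G$. Every minimizer therefore has $\hat\alpha_3\le2v_3\le5\epsilon$.

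Each trajectory drawn by IDES thus reaches a rewarding state with probability at most $10\epsilon^2$. So IDES sees at most $10n\epsilon^2$ such states in expectation. Its iterates for $\pi^3$ start at zero, are projected onto $[0,2\hat d^3]$, and remain zero at every state that has not been seen. Its output $\hat w$ inherits the last two properties, as does any selection among repeated runs.

The final estimate uses fresh samples from $\tilde\mu=\sum_j\hat\alpha_jd_2^j$. Given $\hat w$, its mean is $\sum_x\tilde\mu(x)\hat w_2(x)r_2(x)/\hat\mu_2^*(x)$. At a rewarding pair, $\tilde\mu/\hat\mu_2^*=d_2^3/\hat d_2^3$. Hence a seen state contributes at most $2d_2^3=4\epsilon/M$, and an unseen state contributes nothing. It follows that $\EE\hat V^3\le40n\epsilon^3/M$. The estimate is nonnegative and accuracy requires $\hat V^3\ge\epsilon$, so Markov's inequality completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

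Let $T=H/2$. The states are an initial state $o$ and two absorbing states $s_+$ and $s_-$. The actions are $0,1,\dots,T^2$. At $o$, action $0$ stays at $o$. An action $j\ge1$ tosses coin $j$: it leads to $s_+$ with probability $\theta_j\in[\frac14,\frac34]$, and to $s_-$ otherwise. The reward is $1$ at $s_+$ in steps $h>T$, and $0$ elsewhere.

The target policies play $0$ except as follows.
\begin{itemize}
\item For $j\in[T^2]$, the policy $\pi^j$ plays $j$ at a uniformly random step in $[T]$. That is, at $o$ in step $h\le T$, it plays $j$ with probability $1/(T-h+1)$. Its value is $T\theta_j$.
\item For $t\in[T]$, the policy $\sigma^t$ plays a uniformly random nonzero action at step $t$.
\item The policy $\sigma^0$ always plays $0$.
\end{itemize}

To bound $C_h$, mix $\sigma^0$, $\sigma^1$ and $\sigma^{\min\{h,T\}}$ with equal weights. Each reachable pair with action $0$ receives mass at least $1/12$, so these pairs contribute at most $12$. The targets visit the pairs $(o,j)$, $j\ge1$, only when $h\le T$, and each then receives mass at least $1/(3T^2)$. Every target has $\sum_{j\ge1}d_h(o,j)^2\le T^{-2}$, so these pairs contribute at most $3$. Hence $C_h\le15$.

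An episode tosses at most one coin. When all $\theta_j=\frac12$, some coin $j$ is therefore tossed at most $n/T^2$ times in expectation. Form a second MDP by raising this $\theta_j$ by $\eta=3\epsilon/T\le\frac14$. By the chain rule, the Kullback--Leibler divergence between the laws of the two interactions is at most
\[
\frac n{T^2}\cdot\frac12\log\frac1{1-4\eta^2}\le\frac{4n\eta^2}{T^2}=\frac{36n\epsilon^2}{T^4}.
\]
The two values of $\pi^j$ differ by $3\epsilon$. Success with probability $3/4$ in both MDPs forces the total variation distance between the two laws to be at least $\frac12$. By Pinsker's inequality, the divergence is then at least $\frac12$. Thus $n\ge T^4/(72\epsilon^2)=H^4/(1152\epsilon^2)$. \qed

\end{document}
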